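\documentclass[review]{elsarticle}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A Short Proof that Generalized Canonical Correlation Analysis Improves Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen, Sun, Tang and Priebe stated that Generalized Canonical Correlation Analysis (GCCA) improves Canonical Correlation Analysis (CCA) for classification in their ``similar family'' of distributions. We give a short proof, for all numbers of classes and all GCCA exponents at once, by observing that one choice of canonical vectors maximizes every pairwise correlation. The original proof makes two assumptions that it regards as removable. We keep one and weaken the other, and we show by examples that the statement is false if either is removed.
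\end{abstract}
\end{frontmatter}

\section{Introduction}

The objects to be classified are often recorded in several datasets, only one of which will be available when the classifier is used. The others can still guide the reduction of its dimension. It is then useful to know when two auxiliary datasets are a better guide than one, and why.

Let $X\in\R^{m}$ be a feature vector with class label $Y\in\{1,\ldots,K\}$. An $m\times d$ matrix $A$ and a classifier $g$ on $\R^{d}$ have error $L_{A}=P\{g(A'X)\neq Y\}$, where the prime denotes transpose. The projection $A$ may be computed by CCA \cite{Hotelling} from $X$ and one auxiliary feature, or by GCCA \cite{Kettenring} from $X$ and several. An advantage for GCCA was observed on text documents in \cite{SPT}. The main theorem of Shen, Sun, Tang and Priebe \cite{SSTP} gives it a theoretical basis: in a certain family of distributions, GCCA minimizes $L_{A}$ whenever CCA does so for each auxiliary feature, and the converse fails. Recovery of a shared subspace by GCCA is studied under other models in \cite{SKS}, \cite{HMS}. We know of no proof of the classification theorem other than the one in \cite{SSTP}.

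That proof states a necessary and sufficient condition for the optimality of CCA, states another for GCCA by analogy, and compares the two. It then extends the comparison to general coordinates, to non-unique optimal projections, to more than two classes and to other GCCA exponents. The delicate step is the condition for GCCA, since maximizing a sum of correlations usually means trading one term against another. Our observation is that this step can be omitted. When CCA is optimal there is nothing to trade, because all terms of the sum reach their separate maxima at the same point.

We take three ingredients from \cite{SSTP} and derive them again below: the block form of the covariances, the inequality~(\ref{chain}), which rests on Chebyshev's sum inequality \cite{HLP}, and the idea of using a tie to show that the improvement is strict. Bounding a multiset criterion one pair at a time is also a classical device; compare the upper bounds for Procrustes rotation in \cite{tenBerge}.

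The theorem needs a correction. The proof in \cite{SSTP} begins by assuming that the auxiliary features have identity covariance in the model coordinates and that the optimal subspace is unique, and later argues that no generality was lost. In fact the statement as printed is false. We prove it under Conditions (A) and (B) below, which those two assumptions imply, and we show that neither condition can be dropped.

Section~\ref{prelim} fixes the notation. The results are stated in Section~\ref{results}, and their hypotheses are discussed in Section~\ref{discuss}. Section~\ref{examples} contains a member of the family and the two counterexamples. The proofs are in Section~\ref{proofs}.

\section{Preliminaries}
\label{prelim}

Let $Z_{s}\in\R^{m_{s}}$, $s=1,\ldots,S$, be the auxiliary features. Throughout, $1\leq d<m$ and $d\leq m_{s}$, there are $K\geq2$ classes of positive probability, and covariances are population covariances. We write $\rho$ for correlation and $\sigma_{1}$ for the largest singular value, which is zero for an empty matrix. In every coordinate space, $\R^{d}$ denotes the span of the first $d$ axes.

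Fix $r\geq1$. For $i=1,\ldots,d$ in turn, GCCA on $(X,Z_{1},Z_{2})$ chooses unit vectors $(a_{i},b_{i},c_{i})$ that maximize
\begin{equation}
\label{gcca}
\rho(a'X,b'Z_{1})^{r}+\rho(a'X,c'Z_{2})^{r}+\rho(b'Z_{1},c'Z_{2})^{r}
\end{equation}
subject to
\[
\rho(a'X,a_{j}'X)=\rho(b'Z_{1},b_{j}'Z_{1})=\rho(c'Z_{2},c_{j}'Z_{2})=0\qquad\text{for all } j<i.
\]
For negative $\rho$, the power $\rho^{r}$ may be read as $|\rho|^{r}$ or as $-|\rho|^{r}$; our arguments cover both. Any matrix $[a_{1},\ldots,a_{d}]$ obtained in this way, however ties are broken, is a \emph{GCCA projection}. With more auxiliary features the sum runs over all pairs of features. With one auxiliary feature it has a single term, and the result is a \emph{CCA projection}.

Let $\mathcal{A}$ be the set of $m\times d$ matrices $A$ with unit columns for which $A'X$ has uncorrelated coordinates. As in \cite{SSTP}, we assume that $L_{A}$ depends only on the column space of $A\in\mathcal{A}$ and attains its minimum. A minimizer $A^{*}$, and also its column space, is called \emph{optimal}.

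\begin{defi}[\cite{SSTP}]
GCCA \emph{improves} CCA in a family of distributions if the members for which every CCA projection, from every auxiliary feature, is optimal form a proper subset of the members for which every GCCA projection is optimal.
\end{defi}

The criterion and the constraints involve only correlations between linear functions of the features. An invertible affine change of coordinates in any feature therefore merely relabels the solutions, and we make such changes freely.

For a centered random variable $V$ of variance at most one, $[V]$ denotes $V$ plus centered normal noise that brings the variance to one. Each use of the brackets involves new noise, independent of everything else.

\section{Main Results}
\label{results}

\begin{defi}
\label{family}
The \emph{similar family} $\Omega_{S+1}^{*}$ of \cite{SSTP} consists of the distributions that have, for each optimal $A^{*}$, a representation with the following properties.

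Condition (1): After centering and an invertible linear change of coordinates in each feature, $\Cov(X)=I$, the column space of $A^{*}$ is $\R^{d}$, and
\[
X=\begin{bmatrix}U\\ W_{0}\end{bmatrix},\qquad
Z_{s}=\begin{bmatrix}q_{sY}U+e_{s}\\ W_{s}\end{bmatrix}\quad(s=1,\ldots,S).
\]
Here $U\in\R^{d}$, the $q_{sk}$ are non-negative constants, and the noises $e_{s}$ are centered and independent of each other and of $(Y,U,W_{0},\ldots,W_{S})$.

Condition (2): $E(UU'\mid Y)=I$ and $E(UW_{s}'\mid Y)=0$ for $s=0,\ldots,S$.

Condition (3): The numbers $\nu_{st}=\sigma_{1}(E(W_{s}W_{t}'))$ satisfy $\nu_{st}\leq\nu_{0s}\nu_{0t}$ for $1\leq s<t\leq S$.

Condition (4): $(q_{sk}-q_{sl})(q_{tk}-q_{tl})>0$ for $1\leq s<t\leq S$ and $k\neq l$.

\smallskip
\noindent We write $\Omega_{S+1}^{\circ}$ for the subfamily in which two more conditions hold.

Condition (A): These representations can be chosen with $\Cov(Z_{s})=I$ for all $s$.

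Condition (B): No two optimal projections $A,B$ satisfy $\Cov(A'X,B'X)=0$.
\end{defi}

The vector $U$ is written $\sum_{k}U_{k}\mathbf{1}_{k}$ in \cite{SSTP}. Conditions (1) and (2) spell out ``independent noise'' and ``uncorrelated'' in the sense in which the covariance computations of that paper use them. In particular, since $Z_{s}$ and $e_{s}$ are centered, so is $q_{sY}U$.

\begin{thm}
\label{main}
For every $K\geq2$ and $r\geq1$, the following hold in $\Omega_{3}^{\circ}$.
\begin{itemize}
\item[(i)] If each of $(X,Z_{1})$ and $(X,Z_{2})$ has an optimal CCA projection, then every GCCA projection is optimal.
\item[(ii)] Let $\max_{s}m_{s}>d$. Any member with a unique optimal subspace can be changed, in the $W_{s}$ with $s\geq1$ only, into a member for which every GCCA projection is optimal and some CCA projection is not.
\end{itemize}
Hence GCCA improves CCA in $\Omega_{3}^{\circ}$ for all dimensions and classifiers that admit a member as in (ii).
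\end{thm}

Section~\ref{member} exhibits such a member for all $K,d,m,m_{1},m_{2}$ with $\max_{s}m_{s}>d$. The argument for strictness in \cite{SSTP} also starts from one. Some proviso of this kind is unavoidable, since a constant classifier makes every projection optimal.

The same proof gives the first corollary of \cite{SSTP}, with the same correction.

\begin{cor}
\label{many}
Let $S\geq S'\geq2$. Theorem~\ref{main} holds in $\Omega_{S+1}^{\circ}$, with CCA applied to each pair $(X,Z_{s})$ and GCCA applied to $X$ and any $S'$ auxiliary features.
\end{cor}

\section{Discussions}
\label{discuss}

Condition (A) concerns the model coordinates only, so the observed features may have any non-singular covariances. It holds whenever $\Cov(e_{s})$ is a multiple of the identity and $\Cov(W_{s})$ is a positive multiple of the identity, because rescaling the two blocks of $Z_{s}$ preserves Conditions (1)--(4). It cannot be arranged in general, since whitening $W_{s}$ may destroy Condition (3). Indeed, that condition bounds covariances while GCCA responds to correlations, and a shared nuisance variable of small variance can pass unnoticed. This happens in Section~\ref{noA}. We make no claim about the intermediate case in which the $W_{s}$ are white and the $e_{s}$ have arbitrary covariances.

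Condition (B) holds if the optimal subspace is unique. More generally it holds if any two optimal subspaces share a non-zero vector, which is automatic when $2d>m$. Without it the two CCA problems may succeed by finding uncorrelated optimal projections, while GCCA prefers a nuisance direction that comes second in both. This happens in Section~\ref{noB}.

\section{Examples}
\label{examples}

\subsection{A Member of the Family}
\label{member}

Let $Y$ be uniform on $\{1,\ldots,K\}$, let $\varepsilon$ be a uniform random sign, let $\Theta$ be uniform on the unit sphere of $\R^{d}$, and let $W_{0},\ldots,W_{S}$ be standard normal vectors, all independent. Put
\[
U=(d+\varepsilon Y/K)^{1/2}\,\Theta,\qquad q_{sk}=k/K,\qquad e_{s}\sim N\bigl(0,(1-Eq_{sY}^{2})I\bigr).
\]
Then $E(U\mid Y)=0$ and $E(UU'\mid Y)=I$. Let $g(x)=k$ if $\bigl|\|x\|^{2}-d\bigr|=k/K$ for a label $k$, and let $g(x)=K$ otherwise.

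If $A\in\mathcal{A}$ spans $\R^{d}$, then $L_{A}=0$. For any other $A\in\mathcal{A}$, the variable $\|A'X\|^{2}$ is, given $U$, a non-constant polynomial in $W_{0}$. It thus has no atoms, and $L_{A}=1-1/K$. So $\R^{d}$ is the unique optimal subspace. Since all $\nu_{st}$ with $s<t$ vanish, the distribution lies in $\Omega_{S+1}^{\circ}$.

The next two examples use this $Y$, $U$ and $g$ with $d=1$ and $K=2$. We put $q=2(Y-1)$, so that $Eq=1$ and $Eq^{2}=2$. Both examples work for any given $r\geq1$.

\subsection{Failure without Condition (A)}
\label{noA}

Let $X=(U,V_{1},V_{2})'$, where $(V_{1},V_{2})$ is standard normal and independent of $(Y,U)$. The first axis is the unique optimal subspace, so (B) holds. Let $T=[0.1V_{2}]$ and, with the same $T$ for $s=1,2$, put
\[
Z_{s}=\bigl([0.2qU],\ [0.1V_{1}],\ 0.1T\bigr)'.
\]
Then $\nu_{01}=\nu_{02}=0.1$ and $\nu_{12}=0.01$, and the distribution lies in $\Omega_{3}^{*}$. Multiplying the last coordinate of $Z_{s}$ by ten whitens $Z_{s}$ and gives
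\[
\Cov(X,Z_{s})=\diag(0.2,\,0.1,\,0.1),\qquad \Cov(Z_{1},Z_{2})=\diag(0.08,\,0.01,\,1).
\]
Thus every CCA projection spans the first axis and is optimal.

With $a,b,c$ on the third axis, the criterion~(\ref{gcca}) equals $1+2(0.1)^{r}$. Suppose instead that $a$ is on the first axis, and let $x,y$ be the absolute values of the first coordinates of $b,c$. Then
\[
|\rho(b'Z_{1},c'Z_{2})|^{r}\leq|\rho(b'Z_{1},c'Z_{2})|\leq0.08xy+\sqrt{(1-x^{2})(1-y^{2})}\leq1-0.46(x^{2}+y^{2}).
\]
So the criterion is at most $1+f(x)+f(y)$, where $f(x)=(0.2x)^{r}-0.46x^{2}$. We have $f(x)<(0.1)^{r}$ for $x<1/2$, and $f(x)\leq x(0.2-0.46x)<0$ for $1/2\leq x\leq1$. Hence no GCCA projection is optimal.

\subsection{Failure without Condition (B)}
\label{noB}

Let $X=(U,\bar{U},V)'$, where $U$ and $\bar{U}$ are independent and identically distributed given $Y$, and $V$ is an independent standard normal variable. Each of the first two axes has error zero, and no other direction $a$ does. Indeed, error zero requires $a'X$ to take at most four values in class 1. If $a$ involves $V$, then $a'X$ has no atoms. If it involves exactly $U$ and $\bar{U}$, then the values of $a'X$ in class 1 form a sum of two four-point sets, which has at least seven points.

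Choose $\tau\in[0.4,0.5)$ with $2\tau^{r}>0.5^{r}+0.1^{r}$; for $r=1$ or $2$ we may take $\tau=0.4$. Put
\[
Z_{1}=\bigl([0.5qU],\ [0.1q\bar{U}],\ [\tau V]\bigr)',\qquad
Z_{2}=\bigl([0.1qU],\ [0.5q\bar{U}],\ [\tau V]\bigr)'.
\]
All three features have identity covariance, and
\begin{gather*}
\Cov(X,Z_{1})=\diag(0.5,\,0.1,\,\tau),\qquad \Cov(X,Z_{2})=\diag(0.1,\,0.5,\,\tau),\\
\Cov(Z_{1},Z_{2})=\diag(0.1,\,0.1,\,\tau^{2}).
\end{gather*}
For either optimal axis, Conditions (1), (2), (4) and (A) hold by construction, and Condition (3) is the true inequality $\tau^{2}\leq0.5\tau$.

CCA selects the first axis from $Z_{1}$ and the second from $Z_{2}$, so every CCA projection is optimal. With $a$ on either of these axes, the criterion~(\ref{gcca}) is at most $0.5^{r}+0.1^{r}+\tau^{2r}$. With $a,b,c$ on the third axis it has the larger value $2\tau^{r}+\tau^{2r}$. Again no GCCA projection is optimal.

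\section{Proofs}
\label{proofs}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Fix an optimal $A^{*}$ and use its coordinates from Definition~\ref{family}, in which every feature has identity covariance. Put $Z_{0}=X$ and $q_{0k}=1$. By Conditions (1) and (2), for $0\leq s<t\leq2$,
\begin{equation}
\label{block}
\Sigma_{st}:=\Cov(Z_{s},Z_{t})=\begin{bmatrix}\gamma_{st}I_{d}&0\\0&E(W_{s}W_{t}')\end{bmatrix},
\qquad\gamma_{st}:=E(q_{sY}q_{tY}).
\end{equation}
Here $\gamma_{01},\gamma_{02}>0$, because $q_{1Y}$ and $q_{2Y}$ are non-negative and not constant. Both parts of the theorem follow from one claim.

\medskip
\noindent\emph{Claim. If $\nu_{0s}\leq\gamma_{0s}$ for $s=1,2$, then every GCCA projection spans $\R^{d}$.}

\medskip
For an independent copy $\bar{Y}$ of $Y$, Condition (4) gives $2(\gamma_{12}-\gamma_{01}\gamma_{02})=E\{(q_{1Y}-q_{1\bar{Y}})(q_{2Y}-q_{2\bar{Y}})\}>0$. So by Condition (3),
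\begin{equation}
\label{chain}
\nu_{12}\leq\nu_{01}\nu_{02}\leq\gamma_{01}\gamma_{02}<\gamma_{12}.
\end{equation}
Hence $\sigma_{1}(\Sigma_{st})=\gamma_{st}$ for all three pairs, and for unit vectors $a,b,c$ the correlations in~(\ref{gcca}) satisfy
\begin{equation}
\label{bounds}
|a'\Sigma_{01}b|\leq\gamma_{01},\qquad|a'\Sigma_{02}c|\leq\gamma_{02},\qquad|b'\Sigma_{12}c|\leq\gamma_{12}.
\end{equation}

We show by induction on $i\leq d$ that $a_{i},b_{i},c_{i}$ lie in $\R^{d}$ and agree up to sign. Suppose this holds for all $j<i$, and take a unit vector $u\in\R^{d}$ orthogonal to $a_{1},\ldots,a_{i-1}$. The triple $(u,u,u)$ is feasible at step $i$, and its correlations are $\gamma_{01},\gamma_{02},\gamma_{12}$. So any maximizer $(a_{i},b_{i},c_{i})$ has equality throughout~(\ref{bounds}). In particular $\|\Sigma_{12}c_{i}\|\geq\gamma_{12}$, which forces $c_{i}\in\R^{d}$ because $\nu_{12}<\gamma_{12}$. The last two equalities in~(\ref{bounds}) now say that $|a_{i}'c_{i}|=|b_{i}'c_{i}|=1$, which completes the induction. The vectors $a_{1},\ldots,a_{d}$ are orthonormal, so the claim follows.

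\medskip
\noindent\emph{Part (i).} Fix $s\in\{1,2\}$ and let $M=\Sigma_{0s}\Sigma_{0s}'$. By~(\ref{block}), the column space of $A^{*}$ lies in the eigenspace of $M$ for the eigenvalue $\gamma_{0s}^{2}$. Two whitenings of a feature differ by an orthogonal matrix, so~(\ref{block}) for any other optimal subspace shows that it also lies in an eigenspace of $M$. Distinct eigenspaces are orthogonal, so by Condition (B) this is the same eigenspace. The first column of a CCA projection maximizes $\max_{\|b\|=1}a'\Sigma_{0s}b=(a'Ma)^{1/2}$, and is thus an eigenvector for the largest eigenvalue of $M$. Since some CCA projection is optimal, that eigenvalue is $\gamma_{0s}^{2}$. Therefore $\nu_{0s}\leq\gamma_{0s}$, and the claim applies.

\medskip
\noindent\emph{Part (ii).} Let $w$ be the first coordinate of $W_{0}$. For each $s\geq1$ with $m_{s}>d$, replace $W_{s}$ by $([\gamma_{0s}w],[0],\ldots,[0])'$, which is possible because $\gamma_{0s}$ is a correlation. Then $\nu_{0s}=\gamma_{0s}$ for these $s$, $\nu_{0s}=0$ if $m_{s}=d$, and $\nu_{12}=\nu_{01}\nu_{02}$. The law of $(X,Y)$ is unchanged, and all conditions of Definition~\ref{family} still hold. By the claim, every GCCA projection is optimal. But for an $s$ with $m_{s}>d$, the $(d+1)$th axes of $X$ and $Z_{s}$ attain the largest correlation $\gamma_{0s}$. So some CCA projection has its first column outside $\R^{d}$, and by uniqueness it is not optimal. \qed
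\end{proof}

\subsection{Proof of Corollary~\ref{many}}

\begin{proof}
Suppose $\nu_{0s}\leq\gamma_{0s}$ for all $s\geq1$. Then~(\ref{chain}) holds for every pair of auxiliary features, and $(u,\ldots,u)$ attains all pairwise bounds, so every maximizer attains them too. Equality for one pair of auxiliary features puts one canonical vector in $\R^{d}$. Equality for the pairs containing that feature makes all the other vectors agree with it up to sign. This proves the claim. Parts (i) and (ii) treat each $Z_{s}$ separately and are unchanged. \qed
\end{proof}

\subsection{Comments}

Part (ii) uses a tie, which is all that the definition of improvement requires. It is also remarked in \cite{SSTP} that GCCA can be optimal when \emph{no} CCA projection is. For completeness we derive this from the same construction.

Let $m_{1},m_{2}>d$, and use $[\sqrt{1+2\eta}\,\gamma_{0s}w]$ in place of $[\gamma_{0s}w]$. This is possible for small $\eta>0$, since $\gamma_{0s}^{2}<Eq_{sY}^{2}\leq1$, and Condition (3) remains an equality. Every CCA projection now starts with the $(d+1)$th axis, so none is optimal.

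Let $t_{1},t_{2}$ be the squared lengths of the components of $b,c$ orthogonal to $\R^{d}$, and let $t=(t_{1}+t_{2})/2$. By~(\ref{block}) and the inequality of arithmetic and geometric means,
\[
\|\Sigma_{01}b\|\leq\gamma_{01}(1+\eta t_{1}),\qquad
\|\Sigma_{02}c\|\leq\gamma_{02}(1+\eta t_{2}),\qquad
|b'\Sigma_{12}c|\leq(1-t)\gamma_{12}+t\nu_{12}.
\]
Since $x\mapsto x^{r}$ is convex, the criterion~(\ref{gcca}) is at most
\[
\gamma_{01}^{r}+\gamma_{02}^{r}+\gamma_{12}^{r}
-\sum_{s=1}^{2}t_{s}\Bigl\{\tfrac12(\gamma_{12}^{r}-\nu_{12}^{r})-\gamma_{0s}^{r}\bigl((1+\eta)^{r}-1\bigr)\Bigr\}.
\]
As $\eta\to0$, both expressions in braces tend to $\frac12(\gamma_{12}^{r}-\gamma_{01}^{r}\gamma_{02}^{r})>0$. So for small $\eta$, any triple that does at least as well as $(u,u,u)$ has $b,c\in\R^{d}$. Such a triple satisfies~(\ref{bounds}), and the induction in the claim again shows that every GCCA projection is optimal.

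\begin{thebibliography}{9}

\bibitem{Hotelling}
H.~Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol.~28, pp.~321--377, 1936.

\bibitem{Kettenring}
J.~R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, vol.~58, pp.~433--451, 1971.

\bibitem{SPT}
M.~Sun, C.~E. Priebe, and M.~Tang, ``Generalized canonical correlation analysis for disparate data fusion,'' \emph{Pattern Recognition Letters}, vol.~34, 2013. arXiv:1209.3761.

\bibitem{SSTP}
C.~Shen, M.~Sun, M.~Tang, and C.~E. Priebe, ``Generalized canonical correlation analysis for classification,'' \emph{Journal of Multivariate Analysis}, vol.~130, pp.~310--322, 2014. arXiv:1304.7981.

\bibitem{SKS}
M.~S{\o}rensen, C.~I. Kanatsoulis, and N.~D. Sidiropoulos, ``Generalized canonical correlation analysis: A subspace intersection approach,'' arXiv:2003.11205, 2020.

\bibitem{HMS}
Z.~Han, S.~Matthes, and H.~Shen, ``Provable subspace identification of nonlinear multi-view CCA,'' arXiv:2602.23785, 2026.

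\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952, pp.~43--44.

\bibitem{tenBerge}
J.~M.~F. ten Berge, ``Orthogonal Procrustes rotation for two or more matrices,'' \emph{Psychometrika}, vol.~42, pp.~267--276, 1977.

\end{thebibliography}

\end{document}
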